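# The Price of a Bit: Optimal Rate-Distortion Regret for Value-Equivalent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot represent its environment exactly may still learn a compressed model that is good enough for planning. Value-equivalent sampling (VSRL), introduced by Arumugam and Van Roy, selects such a model through rate-distortion theory. Its regret bound assumes a uniform bound on an information ratio, which was left open. We remove this assumption. For every prior over episodic MDPs, on arbitrary state and action spaces, VSRL with distortion threshold $D$ has Bayesian regret at most
$$5H\sqrt{CK(\mathcal R(D)+3)}+7KH\sqrt D$$
over $K$ episodes of length $H$. Here $\mathcal R$ is the rate-distortion function of the prior and $C$ is the expected coverability of the environment, summed over time steps. A matching lower bound shows that the dependence on all five quantities is optimal up to a universal constant. We also show that the original conditional bound is false for $D>0$, and that it becomes true for a variant of VSRL that updates its threshold.

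## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) explores by drawing a plausible environment and acting optimally in it [21, 18]. It is now known to be minimax optimal, to leading order and up to logarithms, in tabular and linear-mixture MDPs under arbitrary priors [12]. These guarantees count states or parameters, and so they say little when the environment is far larger than anything the agent could learn.

Arumugam and Van Roy [5] proposed to count only the information needed for planning. Let $\mathcal R(D)$ be the least information about the environment that reproduces its Bellman updates with mean squared error $D$. Their main result, Corollary 1 of [5], states that VSRL satisfies
$$\mathrm{BayesRegret}(K)\le\sqrt{\overline\Gamma K\,\mathcal R(D)}+2KH\sqrt D, \tag{1}$$
provided that an information ratio never exceeds $\overline\Gamma$. They do not bound $\overline\Gamma$ for any class of MDPs. The following example shows what an explicit guarantee of this form should deliver.

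**Example 1 (A small controller in a large world).** A state is a pair $(u,e)$. The component $u$ takes $n$ values. The component $e$ follows a known Markov chain on an arbitrary space and is unaffected by $u$ or by the agent, who has $|\mathcal A|$ actions. The true model is a mixture $\sum_{j\ge1}2^{-j}M^{(j)}$. Each $M^{(j)}$ comes from a list of $b\ge2$ such models, in which the reward and the next value of $u$ may depend on the whole state. The choices for different $j$ may be arbitrarily correlated.

This environment need not be tabular or low-rank, and its entropy can be infinite. Yet its first $J$ components take only $J\log b$ nats to describe, and they determine all Bellman updates of value functions to within $H2^{-J}$. Our main theorem with $J=\lceil\log_2(KH)\rceil$ shows that VSRL has regret at most
$$2KH\sqrt D+O\Big(\sqrt{H^3n|\mathcal A|K\log b\,\log(2KH)}\Big).$$

In general, we show that the price of information is of order $H^2C$, where $C$ measures how widely policies can spread the distribution of state-action pairs [23]. The analysis needs no independence in the prior and no burn-in period. It has no logarithmic factors, and $C$ does not multiply the distortion term.

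Sections 2–4 give the setting and the algorithm, and Section 5 states our results. Related work, further discussion and all proofs are in the appendix.

## 2 Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. All spaces, including those that parameterize models, are standard Borel. We assume that the suprema below are measurable and that deterministic optimal policies exist and can be selected measurably. Both are automatic for countable state spaces and finite action spaces.

### 2.1 Information Theory

We write $\mathbb H$, $\mathbb I$ and $D_{\rm KL}$ for entropy, mutual information and relative entropy, and $h_2$ for binary entropy. We freely use the chain rule, data processing and Fano's inequality [8]. We also use the Donsker–Varadhan inequality $\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$.

The affinity of two probability measures is $\alpha(P,Q)=\int\sqrt{dP\,dQ}$. By Cauchy–Schwarz, the total variation distance satisfies
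$$\mathrm{TV}(P,Q)^2\le1-\alpha(P,Q)^2\le2\big(1-\alpha(P,Q)\big). \tag{2}$$

## 3 Problem Formulation

The state space $\mathcal S$, action space $\mathcal A$, initial distribution $\beta$ and horizon $H$ are known. Put $\mathcal X=\mathcal S\times\mathcal A$ and $x_h=(s_h,a_h)$. A model $M$ consists of a reward function $r_M:\mathcal X\to[0,1]$ and a transition kernel $p_M$. Time-dependent models are covered by including $h$ in the state.

For a policy $\pi=(\pi_1,\dots,\pi_H)$, let $P^\pi_M$ be the law of a trajectory and $\mathbb E^\pi_M$ its expectation. Let $V^\pi_{M,h}$ be the value function at step $h$, with $V^\pi_{M,H+1}=0$. We write $V^\pi_M=\int V^\pi_{M,1}\,d\beta$ and $V^\star_M=\max_\pi V^\pi_M$.

The true model $M^\star$ is drawn from an arbitrary prior on a class $\mathfrak M_0$. In episode $k$ the agent executes $\pi^{(k)}$ and observes the trajectory $\tau_k$. Its performance is measured by
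$$\mathrm{BayesRegret}(K)=\mathbb E\sum_{k=1}^K\Delta_k,\qquad\Delta_k=V^\star_{M^\star}-V^{\pi^{(k)}}_{M^\star}.$$
The history $\mathcal F_k$ contains all trajectories and all of the agent's random draws before episode $k$. The symbols $\mathbb P_k$, $\mathbb E_k$ and $\mathbb I_k$ refer to the conditional law given this history.

A *target* for episode $k$ is the output $Z$ of a channel applied to $M^\star$. The channel may depend on $\mathcal F_k$. It uses fresh randomness, and the agent never observes its output. The information gained about $Z$ in episode $k$ is
$$\mathcal G_k(Z)=\mathbb I_k(Z;\tau_k\mid\pi^{(k)}).$$
Given $\mathcal F_k$, the agent's draws are independent of $(M^\star,Z)$, and the whole episode is independent of $Z$ given $M^\star$. The chain rule therefore gives
$$\mathbb I_k(M^\star;Z)=\mathcal G_k(Z)+\mathbb E_k\big[\mathbb I_{k+1}(M^\star;Z)\big]. \tag{3}$$

## 4 Satisficing with Compressed Models

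### 4.1 Value Equivalence and Rate-Distortion

Define $\mathcal B_MV(x)=r_M(x)+\int V(s')\,p_M(ds'\mid x)$ and
$$\mathcal V_0=\{V^\pi_{M,h}:M\in\mathfrak M_0,\ \pi\text{ deterministic},\ 2\le h\le H+1\}.$$
Functions in $\mathcal V_0$ take values in $[0,H-1]$. Fix any class $\mathcal V\supseteq\mathcal V_0$ of bounded functions, and let
$$\delta(M,m)=\sup_{V\in\mathcal V}\ \sup_{x\in\mathcal X}|\mathcal B_MV(x)-\mathcal B_mV(x)|.$$
Under the hypotheses of Corollary 1 of [5], $\delta^2$ is exactly their distortion $d_{\Pi,\mathcal V}$. The condition $\delta=0$ is value equivalence [13]. The rate-distortion function of the posterior is
$$\mathcal R_k(D)=\inf\big\{\mathbb I_k(M^\star;\widetilde M):\mathbb E_k[\delta(M^\star,\widetilde M)^2]\le D\big\},$$
where $\widetilde M$ is a random model that need not lie in $\mathfrak M_0$. We write $\mathcal R=\mathcal R_1$.

### 4.2 Value-Equivalent Sampling

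**Algorithm 1 (VSRL [5]).** Given $D\ge0$, repeat for $k\in[K]$:

1. Choose a channel $M^\star\mapsto\widetilde M_k$ that attains $\mathcal R_k(D)$.
2. Draw $M'_k$ from the posterior, and pass it through this channel to obtain $M_k$.
3. Execute a deterministic optimal policy $\pi^{(k)}$ of $M_k$.

The information ratio in (1) is
$$\Gamma_k=\frac{\big(\mathbb E_k[V^\star_{\widetilde M_k}-V^{\pi^{(k)}}_{\widetilde M_k}]\big)^2}{\mathcal G_k(\widetilde M_k)},\qquad 0/0:=0.$$
Theorems 1 and 2 use only that the channel in step 1 meets the distortion constraint. They therefore also cover suboptimal channels, including the identity channel, which gives PSRL.

### 4.3 Coverability

We use the coverability of Xie et al. [23], summed over time steps:
$$\mathrm{cov}(M)=\inf\Big\{\mu(\mathcal X):\ \sum_{h=1}^HP^\pi_M(x_h\in\cdot)\le\mu\ \text{ for all deterministic }\pi\Big\},\qquad C=\mathbb E[\mathrm{cov}(M^\star)].$$
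The measure $\mu$ may depend on $M$, and the algorithm never uses it. If $C_{\rm cov}$ is the per-step coefficient of [23], then $\mathrm{cov}(M)\le HC_{\rm cov}$. Comparison with the uniformly random policy gives $\mathrm{cov}(M)\le\sum_h|\mathcal A|^h$, so $C$ is finite whenever $\mathcal A$ is. Section 5.3 lists much smaller bounds.

## 5 Regret Analysis

### 5.1 An Unconditional Bayesian Regret Bound

We begin with the cost of planning in a compressed model. This is the estimate behind Theorem 1 of [5].

**Lemma 1.** For $M\in\mathfrak M_0$, any model $m$ and any deterministic $\pi$, we have $|V^\pi_M-V^\pi_m|\le H\delta(M,m)$. Hence
$$V^\star_M-V^\pi_M\le V^\star_m-V^\pi_m+2H\delta(M,m).$$

A bound on expected distortion can be destroyed by conditioning on data, whereas an almost-sure bound cannot. We therefore analyze targets that report their own accuracy. A target $Z=(\widehat M,L)$ is *certified* if $\delta(M^\star,\widehat M)\le L$ almost surely. Certified targets appear only in the analysis and need not be related to $\widetilde M_k$.

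**Theorem 1 (Information ratio).** Suppose $C<\infty$. In every episode and for every certified target $Z=(\widehat M,L)$, VSRL satisfies
$$\mathbb E_k[\Delta_k]\le2H\sqrt D+4H\,\mathbb E_k[L]+\sqrt{24H^2\,\mathbb E_k[\mathrm{cov}(M^\star)]\ \mathcal G_k(Z)}.$$
In particular, if $D=0$ then $\Gamma_k\le24H^2\,\mathbb E_k[\mathrm{cov}(M^\star)]$.

Any compression can be certified at a cost of fewer than three nats. This yields our main result.

**Theorem 2 (Main result).** For every prior, every $K\ge1$ and every $D\ge0$, VSRL satisfies
$$\mathrm{BayesRegret}(K)\le2KH\sqrt D+\inf_{D'\ge0}\Big\{5H\sqrt{CK\big(\mathcal R(D')+3\big)}+5KH\sqrt{D'}\Big\}.$$

Taking $D'=D$ gives the bound in the abstract. It has the form of (1) with $25H^2C$ in place of the assumed $\overline\Gamma$, at the cost of three nats and a larger constant on the distortion term. The infimum gives more: an agent with a small threshold obtains the best trade-off on the whole rate-distortion curve, even if $\mathcal R(D)$ is infinite.

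Up to a constant, no algorithm has a better guarantee in terms of these quantities.

**Theorem 3 (Optimality).** There is a universal $c>0$ with the following property. Let $H\ge2$, $K\ge12$, $\overline C\ge\max\{6H,1000\}$, $R\ge4\log\overline C$ and $D\ge0$. There is a prior over finite MDPs, with $\mathrm{cov}(M^\star)\le\overline C$ and $\mathcal R(D)\le R$, under which every algorithm has
$$\mathrm{BayesRegret}(K)\ge c\,\min\Big\{KH,\ H\sqrt{\overline CKR}+KH\sqrt D\Big\}.$$

Regret never exceeds $KH$. Theorems 2 and 3 thus determine the worst-case Bayesian regret in this range up to a constant factor, and show that VSRL attains it.

### 5.2 Revisiting the Conditional Bound

One might hope to obtain Theorem 2 by bounding $\Gamma_k$ and substituting into (1). That route is not available for $D>0$.

The proof of (1) asserts that $\mathbb E_k[\mathcal R_{k+1}(D)]\le\mathcal R_k(D)-\mathcal G_k(\widetilde M_k)$, on the grounds that the old target meets the new distortion constraint on average. The argument needs the constraint to hold under each new posterior. The gap cannot be closed.

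**Theorem 4.** For every $K\ge2$ there are a prior over finite MDPs with $H=1$, a threshold $D>0$ and a choice of optimal channels in VSRL such that, almost surely, $\mathcal G_k(\widetilde M_k)>0$ and $\Gamma_k\le16$ for all $k\in[K]$. Moreover,
$$\mathrm{BayesRegret}(K)\ge\frac K{16},\qquad\text{while}\qquad\sqrt{16K\,\mathcal R(D)}+2KH\sqrt D\le4\sqrt{K(\log(2K)+2)}+1.$$

Inequality (1) can be restored by changing the algorithm.

**Proposition 1.** Run VSRL with threshold $D_k$ in episode $k$, where $D_1=D$ and $D_{k+1}=\mathbb E_{k+1}[\delta(M^\star,\widetilde M_k)^2]$. If $\Gamma_k\le\overline\Gamma$ for all $k$, then (1) holds.

Theorem 2 needs neither this change nor this hypothesis.

### 5.3 Specializing to Structured MDPs

Three cases show the size of $C$.

- **Tabular MDPs.** Here $C\le H|\mathcal S||\mathcal A|$, also for time-dependent models with $|\mathcal S|$ states per step. At $D=0$, Theorem 1 gives $\Gamma_k\le24|\mathcal S||\mathcal A|H^3$. Hao and Lattimore [14] obtained this order for known rewards and priors independent across steps, with the whole model as the target. Theorem 1 allows any prior and uses only the information gained about a value-equivalent model.
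- **Low-rank MDPs.** Suppose the next-state laws of each model span a space of dimension $d$, which need not be known. They are dominated by the sum of a barycentric spanner, so $C\le Hd|\mathcal A|$.
- **Exogenous components.** In Example 1 the law of $e_h$ does not depend on the policy, so $C\le Hn|\mathcal A|$.

The analysis also has a consequence that involves no prior.

**Corollary 1.** Let $\mathcal S$, $\mathcal A$ and $\mathfrak M_0$ be finite, with $\mathrm{cov}(M)\le\overline C$ on $\mathfrak M_0$. Suppose every $M\in\mathfrak M_0$ is within $\delta$-distance $\varepsilon$ of one of $N$ fixed models. Then some algorithm has expected regret at most
$$5H\sqrt{\overline CK\log N}+4KH\varepsilon$$
in every $M\in\mathfrak M_0$.

### 5.4 Guarantees Under a Capacity Constraint

Let $\mathcal D(R)=\inf\{\mathbb E[\delta(M^\star,\widetilde M)^2]:\mathbb I(M^\star;\widetilde M)\le R\}$ be the distortion-rate function. Every $D'>\mathcal D(R)$ has $\mathcal R(D')\le R$. Letting $D'\downarrow\mathcal D(R)$ in Theorem 2 gives an unconditional form of Corollary 3 of [5].

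**Corollary 2.** For every $R\ge0$, VSRL with any threshold $D\le\mathcal D(R)$ satisfies
$$\mathrm{BayesRegret}(K)\le5H\sqrt{CK(R+3)}+7KH\sqrt{\mathcal D(R)}.$$

## 6 Conclusion

The worst-case cost of learning an environment that can be described to distortion $D$ with $R$ nats is of order $H\sqrt{CKR}+KH\sqrt D$, capped at $KH$. Value-equivalent sampling achieves this without modification and under every prior. The key step is to measure progress against one fixed compression that reports its own error. Our results are statistical, and efficient posterior sampling and planning in large environments remain open.

## A Related Work

The information ratio is due to Russo and Van Roy [19]. It was combined with rate-distortion theory for bandits in [20, 10, 4]. Our algorithm, distortion function and question all come from [5].

Two later papers bound information ratios for compressed MDPs. Hao and Lattimore [14] treat tabular and linear MDPs with priors independent across steps. Moradipari et al. [17] correct their surrogate construction and allow general spaces. They assume independence across steps, posterior consistency, and optimal policies that visit almost every state-action pair. Their leading term has no coverability factor, but their bound includes an unquantified prior-dependent constant. Theorem 3 shows that the factor is necessary in a bound that holds for all priors and all $K$. Both papers use partitions with uniformly small error, whereas $\mathcal R(D)$ constrains only the average error.

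Goo and Hong [12] prove a leading term of $\widetilde O(\sqrt{|\mathcal S||\mathcal A|H^3K})$ for tabular PSRL under any prior. This is better than Theorem 2 for unstructured tabular priors. Our estimation term is smaller when $C(\mathcal R(D)+3)\ll H|\mathcal S||\mathcal A|$, and it remains finite on infinite state spaces.

Coverability was introduced in [23] and used for model-based exploration in [3]. In our reward scale, the bound of [23] for a Bellman-complete class $\mathcal Q$ is $\widetilde O(H^2\sqrt{C_{\rm cov}K\log|\mathcal Q|})$. Amortila, Cao and Krishnamurthy [2] show that coverability need not amplify a uniform misspecification error. The estimation term in Corollary 1 is $O(H^{3/2}\sqrt{C_{\rm cov}K\log N})$, which saves $\sqrt H$ and the extra logarithms. It concerns model classes and expected regret, while those results concern value classes and hold with high probability.

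Several ingredients of our proofs have precedents. Ignoring small disagreements between two hypotheses is the idea of [2], and comparing balls of hypotheses is classical in robust testing [6]. Value functions serve as test functions in [22], and information about groups of models is studied in [16]. Decoupling a policy from its model error appears in [19, 24, 11]. Lemma 2 is a truncated version for whole trajectories, and it is the source of the $\sqrt H$ saving. Lemma 3 is an elementary Hellinger-process inequality of the kind found in [15].

Our lower bound embeds a contextual bandit in the waiting-state construction of [9]. The standard bandit bound [1] loses a logarithm of the number of arms, which [7] removes for non-stochastic advice. We need independent contexts and so give a direct argument.

## B Discussion

### B.1 Coverability at the Resolution of an Abstraction

Let $\phi:\mathcal X\to\mathcal Y$ with $\mathcal Y$ finite. Let $\mathcal R^\phi$ be the rate-distortion function restricted to compressed models whose reward and kernel depend on $x$ only through $\phi(x)$, with $\inf\emptyset=\infty$. For such models, the functions $g_{z,z'}$ in Appendix D depend only on $\phi(x)$. Lemma 2 can then be applied to $(\phi(x_h))_h$, with $\mu$ equal to $H$ times counting measure.

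Theorem 2 therefore also holds with $(H|\mathcal Y|,\mathcal R^\phi)$ in place of $(C,\mathcal R)$, even when $C=\infty$. The agent does not need to know $\phi$.

### B.2 Other Distortion Functions

The channel used by VSRL enters our proof only through inequality (4) below. By the performance-difference lemma, (4) also holds when VSRL uses the distortion $d_{Q^\star}$ of [5], which compares optimal action-value functions. Theorem 2 thus covers that algorithm, with $\mathcal R$ still denoting the value-equivalence rate. We do not prove a bound in terms of the rate for $d_{Q^\star}$.

In the construction for Theorem 4, both distortions reduce to the squared uniform error in the reward. So Corollary 2 of [5] fails as well.

## C Proof of Lemma 1

Let $e_h=V^\pi_{M,h}-V^\pi_{m,h}$ and $x=(s,\pi_h(s))$. The Bellman equations give
$$e_h(s)=\mathcal B_MV^\pi_{M,h+1}(x)-\mathcal B_mV^\pi_{M,h+1}(x)+\int e_{h+1}\,dp_m(\cdot\mid x).$$
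Hence $\|e_h\|_\infty\le\delta(M,m)+\|e_{h+1}\|_\infty$, and $e_{H+1}=0$. This proves the first claim. Applying it to $\pi$ and to an optimal policy of $M$ proves the second. ∎

## D Proof of Theorem 1

We need three lemmas. The first replaces the policy associated with an error function by an independent policy.

**Lemma 2.** Let $\mu$ be a finite measure on $\mathcal X$. Suppose each value of a random index $\omega$ specifies a function $g_\omega:\mathcal X\to[0,1]$ and a law $P_\omega$ of $(x_1,\dots,x_H)$ with $\sum_hP_\omega(x_h\in\cdot)\le\mu$. If $\omega'$ is an independent copy of $\omega$, then
$$\Big(\mathbb E\,\mathbb E_{P_\omega}\Big[1\wedge\sum_hg_\omega(x_h)\Big]\Big)^2\le2\mu(\mathcal X)\ \mathbb E\,\mathbb E_{P_{\omega'}}\Big[1\wedge\sum_hg_\omega(x_h)^2\Big].$$

*Proof.* Give each trajectory the weight $w_\omega=1/\max\{1,\sum_hg_\omega(x_h)\}$. The measure $\mathbb E_{P_\omega}[w_\omega\sum_h\mathbf 1\{x_h\in\cdot\}]$ is at most $\mu$. It therefore has a density $f_\omega\in[0,1]$, which can be chosen jointly measurable. Write $f,g$ for the functions indexed by $\omega$, and $f',g'$ for those indexed by $\omega'$.

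Put $u(x)=\mathbb E[f(x)g(x)]$. The left side of the lemma equals $(\int u\,d\mu)^2$, which is at most $\mu(\mathcal X)\int u^2d\mu$.

When $g\ge g'$ we have $gg'\le g^2\wedge g'$. By symmetry and $f\le1$, at every point $x$,
$$u^2=\mathbb E[fgf'g']\le2\,\mathbb E[ff'gg'\mathbf 1\{g\ge g'\}]\le2\,\mathbb E[f'\,(g^2\wedge g')].$$
Finally, since $w_{\omega'}\le1$ and $w_{\omega'}\sum_hg'(x_h)\le1$,
$$\int f'\,(g^2\wedge g')\,d\mu=\mathbb E_{P_{\omega'}}\Big[w_{\omega'}\sum_h\big(g(x_h)^2\wedge g'(x_h)\big)\Big]\le\mathbb E_{P_{\omega'}}\Big[1\wedge\sum_hg(x_h)^2\Big].\qquad∎$$

The second lemma turns one-step differences into a difference between trajectory laws.

**Lemma 3.** Let $P$ and $Q$ be laws of $(y_0,\dots,y_H)$, generated from a common law of $y_0$ by kernels $p_h(\cdot\mid y_{<h})$ and $q_h(\cdot\mid y_{<h})$. Suppose $\mathrm{TV}(p_h,q_h)\ge t_h(y_{<h})\ge0$ at every past. Then $Y=1\wedge\sum_ht_h^2$ satisfies
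$$\mathbb E_PY+\mathbb E_QY\le6\big(1-\alpha(P,Q)\big).$$

*Proof.* Let $G$ be the measure generated from the law of $y_0$ by the sub-probability kernels $\sqrt{p_hq_h}$. Taking densities with respect to the process with kernels $(p_h+q_h)/2$ shows that $dG=\sqrt{dP\,dQ}$. So $G$ has mass $\alpha=\alpha(P,Q)$.

Let $G_{<h}$ be the measure on $y_{<h}$ just before step $h$. At step $h$ it loses the fraction $\eta_h=1-\alpha(p_h,q_h)$ of its mass, and $\eta_h\ge t_h^2/2$ by (2). The marginal of $G$ on $y_{<h}$ is at most $G_{<h}$. Hence
$$1-\alpha=\sum_h\int\eta_h\,dG_{<h}\ge\int\sum_h\eta_h\,dG\ge\frac12\int Y\,dG.$$
Now $dP+dQ=2\,dG+(\sqrt{dP}-\sqrt{dQ})^2$, and the last measure has mass $2(1-\alpha)$. Since $Y\le1$, integration gives $\mathbb E_PY+\mathbb E_QY\le4(1-\alpha)+2(1-\alpha)$. ∎

**Lemma 4.** Let $P_z$ be the law of $\tau$ given $Z=z$, and let $Z'$ be an independent copy of $Z$. Then $1-\mathbb E[\alpha(P_Z,P_{Z'})]\le\mathbb I(Z;\tau)$.

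*Proof.* Assume $I=\mathbb I(Z;\tau)<\infty$. Let $\overline P$ be the law of $\tau$ and $\lambda_z=dP_z/d\overline P$. Two applications of Jensen's inequality give
$$\mathbb E[\alpha(P_Z,P_{Z'})]=\int\big(\mathbb E\sqrt{\lambda_Z}\big)^2d\overline P\ge\Big(\mathbb E\big[\lambda_Z(\tau)^{-1/2}\big]\Big)^2\ge e^{-I}\ge1-I.\qquad∎$$

*Proof of Theorem 1.* We work under $\mathbb P_k$ and write $M=M^\star$, $M'=M'_k$ and $\pi=\pi^{(k)}$. Generate $Z'=(\widehat M',L')$ from $M'$ through the channel that generates $Z$ from $M$. Then $(M',Z',\pi)$ is independent of $(M,Z)$, and $(M',Z')$ has the same law as $(M,Z)$.

By Lemma 1 and Jensen's inequality,
$$\mathbb E_k[V^\star_{M'}-V^\pi_{M'}]\le2H\,\mathbb E_k[\delta(M',M_k)]\le2H\sqrt D. \tag{4}$$
Since $\mathbb E_kV^\star_M=\mathbb E_kV^\star_{M'}$, it follows that
$$\mathbb E_k[\Delta_k]\le2H\sqrt D+\mathbb E_k[V^\pi_{M'}-V^\pi_M]. \tag{5}$$

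For $z=(m,\ell)$ and $z'=(m',\ell')$, define
$$g_{z,z'}(x)=\frac1H\Big(\sup_{V\in\mathcal V_0}|\mathcal B_mV(x)-\mathcal B_{m'}V(x)|-\ell-\ell'\Big)_+\in[0,1].$$
This is the part of the disagreement between two compressions that their reported errors cannot explain. It is symmetric in $z$ and $z'$. Write $g=g_{Z,Z'}$. Both targets are certified, so
$$|\mathcal B_MV(x)-\mathcal B_{M'}V(x)|\le Hg(x)+2(L+L')\qquad\text{for all }V\in\mathcal V_0,\ x\in\mathcal X. \tag{6}$$

*Step 1: from value to disagreement.* Fix $(M,Z,M',Z',\pi)$, let $U_h=V^\pi_{M',h}$, and run $\pi$ in $M$. Since $U_h(s_h)=\mathcal B_{M'}U_{h+1}(x_h)$, inequality (6) gives
$$U_h(s_h)\le\mathbb E^\pi_M\big[r_M(x_h)+U_{h+1}(s_{h+1})\mid x_1,\dots,x_h\big]+Hg(x_h)+2(L+L').$$
Let $T$ be the first $h$ with $\sum_{j\le h}g(x_j)>1$, and let $T=H+1$ if there is none. The event $\{h<T\}$ is determined by $x_1,\dots,x_h$. Multiply by its indicator, sum over $h$ and take expectations. Rewards are nonnegative and $U_T\le H\mathbf 1\{T\le H\}$, so
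$$V^\pi_{M'}-V^\pi_M\le2H(L+L')+H\,\mathbb E^\pi_M\Big[\sum_{h<T}g(x_h)+\mathbf 1\{T\le H\}\Big].$$
Each of the two terms in the bracket is at most $1\wedge\sum_hg(x_h)$. Therefore
$$\mathbb E_k[V^\pi_{M'}-V^\pi_M]\le4H\,\mathbb E_k[L]+2HW,\qquad W=\mathbb E_k\mathbb E^\pi_M\Big[1\wedge\sum_hg(x_h)\Big]. \tag{7}$$

*Step 2: decoupling.* Condition on $(M,Z)$. Apply Lemma 2 with $\omega=(Z',\pi)$, $g_\omega=g_{Z,Z'}$ and $P_\omega=P^\pi_M$, and take the infimum over $\mu$. Cauchy–Schwarz over $(M,Z)$ then gives
$$W^2\le2\,\mathbb E_k[\mathrm{cov}(M)]\cdot\mathbb E_k\mathbb E^{\sigma}_M[Y_{Z,Z'}],\qquad Y_{z,z'}=1\wedge\sum_hg_{z,z'}(x_h)^2. \tag{8}$$
Here $\sigma$ has the law of $\pi$ and is independent of $(M,Z,Z')$.

*Step 3: from disagreement to information.* Fix $\sigma$ and let $P_z=\mathbb E_k[P^\sigma_M\mid Z=z]$, where $z=(m,\ell)$. View a trajectory as $y_0=s_1$ and $y_h=(r_h,s_{h+1})$.

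Under $P_z$, the conditional law of $y_h$ given the past is a mixture of the one-step laws at $x_h$ of models $M$ with $\delta(M,m)\le\ell$. This holds at almost every past, because the certificate holds almost surely. At the remaining pasts, define the kernel to be that of $m$. Then at every past and for every $V\in\mathcal V_0$, the conditional mean of $r_h+V(s_{h+1})$ is within $\ell$ of $\mathcal B_mV(x_h)$.

The variable $r_h+V(s_{h+1})$ lies in $[0,H]$. So the step-$h$ kernels of $P_z$ and $P_{z'}$ are at total variation distance at least $g_{z,z'}(x_h)$. The symmetry of $Y_{z,z'}$, Lemma 3 and Lemma 4 now give, for this fixed $\sigma$,
$$\mathbb E_k\mathbb E^\sigma_M[Y_{Z,Z'}]=\tfrac12\,\mathbb E_k\big[\mathbb E_{P_Z}Y_{Z,Z'}+\mathbb E_{P_{Z'}}Y_{Z,Z'}\big]\le3\,\mathbb I_k(Z;\tau_k\mid\pi^{(k)}=\sigma).$$
Averaging over $\sigma$ in (8) yields $W^2\le6\,\mathbb E_k[\mathrm{cov}(M)]\,\mathcal G_k(Z)$. Together with (5) and (7), this proves the first claim.

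If $D=0$, take $Z=(\widetilde M_k,0)$. By Lemma 1, the numerator of $\Gamma_k$ equals $(\mathbb E_k\Delta_k)^2$, and the second claim follows. ∎

## E Proofs of Theorem 2 and Corollary 1

Let $Z=(\widehat M,L)$ be a certified target generated before the first episode. It remains certified under almost every posterior. Telescoping (3) gives $\mathbb E\sum_k\mathcal G_k(Z)\le\mathbb I(M^\star;Z)$. Summing Theorem 1 over $k$ and applying Cauchy–Schwarz, we obtain
$$\mathrm{BayesRegret}(K)\le2KH\sqrt D+4KH\,\mathbb E[L]+H\sqrt{24\,CK\,\mathbb I(M^\star;Z)}. \tag{9}$$

*Proof of Theorem 2.* We may assume that $C$ and $\mathcal R(D')$ are finite. Choose $\widehat M$ with $\mathbb E[\delta(M^\star,\widehat M)^2]\le D'$ and $\mathbb I(M^\star;\widehat M)\le\mathcal R(D')+0.4$. If $D'=0$, take $L=0$. Otherwise, put
$$\nu=\big\lfloor4\,\delta(M^\star,\widehat M)/\sqrt{D'}\big\rfloor,\qquad L=(\nu+1)\sqrt{D'}/4.$$
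Then $(\widehat M,L)$ is certified, $\mathbb E[\nu]\le4$ and $\mathbb E[L]\le\frac54\sqrt{D'}$.

Among laws on the nonnegative integers with a given mean, the geometric law has the largest entropy. Hence $\mathbb H(\nu)\le5\log5-4\log4<2.6$, and
$$\mathbb I(M^\star;Z)\le\mathbb I(M^\star;\widehat M)+\mathbb H(\nu)\le\mathcal R(D')+3.$$
Substitute into (9) and take the infimum over $D'$. ∎

*Proof of Corollary 1.* For any prior on $\mathfrak M_0$, apply (9) to PSRL, with $\widehat M$ the nearest of the $N$ models and $L=\varepsilon$. This gives the stated bound on Bayesian regret. There are finitely many models and finitely many deterministic algorithms. Von Neumann's minimax theorem therefore provides a mixture of algorithms that satisfies the bound in every model. ∎

## F Proof of Theorem 3

We construct one prior for each term. The larger of the two lower bounds gives the theorem.

**The distortion term.** Take $2KH$ states and actions $\{0,1\}$. The initial state and all next states are uniform. Let $r(s,a)=\varepsilon\mathbf 1\{a=b_s\}$, where the $b_s$ are independent fair bits and $\varepsilon=1\wedge2\sqrt D$.

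Coverability is $2H$. The model with constant reward $\varepsilon/2$ has distortion at most $D$, so $\mathcal R(D)=0$. At every step the state is new with probability at least $1/2$, and the action is then wrong with probability $1/2$. The regret is therefore at least $KH\varepsilon/4$.

**The rate term.** Put
$$n=\lfloor H/2\rfloor,\qquad A=\lfloor\overline C/(3H)\rfloor,\qquad J=n(A-1),\qquad N=\lfloor e^R\rfloor.$$
The hypotheses imply $32\le\overline C/27\le J\le\overline C$, $N\ge J^4$ and $\log N\ge R/2\ge6$.

The actions are $0,\dots,A-1$. Call the $J$ pairs $(h,a)\in[n]\times[A-1]$ *arms*. The initial state is $(v,1)$, where $v=(v_1,\dots,v_N)$ is a uniformly random vector of arms. The unknown parameter $\theta$ is uniform on $[N]$.

In state $(v,h)$, action $0$ leads to $(v,h+1)$ if $h<n$, and acts as action $1$ if $h=n$. An action $a\ge1$ pulls arm $(h,a)$. This leads to $(\mathrm{good},h+1)$ with probability $\frac12+\varepsilon\mathbf 1\{v_\theta=(h,a)\}$, and to $(\mathrm{bad},h+1)$ otherwise. From then on only the time index advances. The reward is $1$ in states $(\mathrm{good},h)$ with $h>n$, and $0$ elsewhere.

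At each step, the law of the state is dominated by the law of $v$ plus two point masses. So coverability is at most $3HA\le\overline C$. Also $\mathcal R(D)\le\log N\le R$.

Let $v^k$ be the vector and $j_k$ the arm in episode $k$, and let $T_\theta=\#\{k:j_k=v^k_\theta\}$. Then
$$\mathrm{BayesRegret}(K)=(H-n)\,\varepsilon\,\mathbb E[K-T_\theta]. \tag{10}$$
Set
$$m=\max\{6,\lceil8K/J\rceil\}\le K/2,\qquad\Lambda=m\wedge\log N\ge6,\qquad\varepsilon^2=\frac{\Lambda}{32m},\qquad E_\theta=\{T_\theta\ge m\}.$$
Fix an algorithm. Let $P_\theta$ be the law of its interaction under $\theta$, and let $P_0$ be the law when every arm succeeds with probability $1/2$.

*Few of the events $E_\theta$ occur under $P_0$.* The sequences $v^{1:K}_\theta$, $\theta\in[N]$, are independent. Hence the mutual informations $I_\theta=\mathbb I(v^{1:K}_\theta;j_{1:K})$ under $P_0$ satisfy
$$\sum_\theta I_\theta\le\mathbb H(j_{1:K})\le K\log J.$$
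Under the product of the two marginals, $T_\theta$ is binomial with parameters $K$ and $1/J$. There $E_\theta$ has probability at most $(eK/(mJ))^m\le e^{-m}$. The Donsker–Varadhan inequality with $f=\frac m2\mathbf 1_{E_\theta}$ gives $\frac m2P_0(E_\theta)\le I_\theta+e^{-m/2}$. Therefore
$$q:=\frac1N\sum_\theta P_0(E_\theta)\le\frac{J\log J}{4N}+\frac{e^{-m/2}}3\le e^{-\Lambda/2}.$$

*The event $E_\theta$ remains unlikely under $P_\theta$.* Let $P'_\theta$ be the law in which the bias $\varepsilon$ is switched off after the $m$-th episode with $j_k=v^k_\theta$. Then $P'_\theta(E_\theta)=P_\theta(E_\theta)$, and the chain rule gives $D_{\rm KL}(P'_\theta\|P_0)\le4m\varepsilon^2=\Lambda/8$.

Let $p=\frac1N\sum_\theta P_\theta(E_\theta)$. Data processing, applied to the joint law of $\theta$ and the interaction, gives $p\log(1/q)-\log2\le\Lambda/8$. Thus
$$p\le\frac14+\frac{2\log2}\Lambda\le\frac12.$$
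By (10), the regret is at least $\frac H2\cdot\varepsilon\cdot\frac12\cdot\frac K2=KH\varepsilon/8$.

If $m=6$, then $\Lambda/m=1$. Otherwise $m\le10K/J$, and so $\Lambda/m\ge1\wedge\overline CR/(540K)$. In both cases the regret is at least a universal constant times $\min\{KH,H\sqrt{\overline CKR}\}$. ∎

## G Proof of Theorem 4

Let $H=1$ and $\mathcal S=\mathcal A=[2K]$, with $\beta$ uniform and a known transition kernel. Put $\gamma=1/(32K)$ and $D=\gamma^2/4$. Draw independently $B\sim\mathrm{Bernoulli}(1/4)$, a uniform action $\theta$, uniform signs $\xi_s$, and $\zeta_s\sim\mathrm{Bernoulli}(1/(2K))$. The true reward is
$$r^\star(s,a)=\begin{cases}\frac14+\frac12\mathbf 1\{a=\theta\}+\gamma\xi_s,&B=1,\\[2pt] \zeta_s/32,&B=0.\end{cases}$$

Since $0\in\mathcal V$, we have $\delta(M^\star,m)\ge\|r^\star-r_m\|_\infty$, with equality if $m$ has the known kernel. Optimal channels exist because the source is finite, the set of reward functions is compact, and mutual information is lower semicontinuous.

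**The right side of (1).** Deleting the term $\gamma\xi_s$ gives a compression with expected distortion $\gamma^2/4=D$. Its entropy is at most
$$\log2+\tfrac14\log(2K)+\tfrac34\cdot2K\,h_2\big(\tfrac1{2K}\big)\le\log(2K)+2.$$
This bounds $\mathcal R(D)$. Also $2KH\sqrt D=1/32$.

**The regret.** Given $B=1$, the rewards do not depend on $\theta$ until $\theta$ is played. So $\theta$ is among the first $k\le K$ actions with probability at most $1/2$. Every other action costs $1/2$, and hence the Bayesian regret is at least $K/16$.

**The information ratio.** The numerator of $\Gamma_k$ is at most $1$. For a fixed pair $(s,a)$, let $X=r^\star(s,a)$ and let $\widetilde X$ be the corresponding reward of $\widetilde M_k$. Then $\mathbb E_k(X-\widetilde X)^2\le D$. The pair visited in episode $k$ is independent of $(M^\star,\widetilde M_k)$ given $\mathcal F_k$. So $\mathcal G_k(\widetilde M_k)$ is at least the average of $\mathbb I_k(X;\widetilde X)$ over that pair. The first reward reveals $B$, which leaves three cases.

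*Case $k=1$.* We have $X\le1/32$ if $B=0$ and $X\ge7/32$ if $B=1$. The guess $\mathbf 1\{\widetilde X>1/8\}$ for $B$ errs only if $|X-\widetilde X|\ge1/16$. This has probability at most $256D\le1/16$. By Fano's inequality, $\mathcal G_1(\widetilde M_1)\ge h_2(1/4)-h_2(1/16)>1/16$.

*Case $k\ge2$ and $B=1$.* The state $s$ is new with probability at least $1/2$. In that event $\xi_s$ is still uniform, and it is determined by $X\in\{\frac14\pm\gamma,\frac34\pm\gamma\}$. Rounding $\widetilde X$ to the nearest of these four points errs only if $|X-\widetilde X|\ge\gamma$. This has probability at most $D/\gamma^2=1/4$. By Fano's inequality, $\mathcal G_k(\widetilde M_k)\ge\frac12(\log2-h_2(1/4))>1/16$.

*Case $k\ge2$ and $B=0$.* Replacing a compressed reward $\widetilde r(s,a)$ by $\widetilde r(s,1)$ increases neither rate nor distortion. We choose an optimal channel of this form. Its rewards do not depend on the action, so the numerator of $\Gamma_k$ is zero. At a new state, the variance of $X$ is at least $1/(4096K)>D$. Hence $\widetilde X$ cannot be independent of $X$, and the denominator is positive.

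In every case $\mathcal G_k(\widetilde M_k)>0$ and $\Gamma_k\le16$. ∎

## H Proof of Proposition 1

Assume $\mathcal R(D)<\infty$. By the definition of $D_{k+1}$, the target $\widetilde M_k$ is feasible for $\mathcal R_{k+1}(D_{k+1})$ under almost every posterior. So (3) gives
$$\mathcal G_k(\widetilde M_k)\le\mathcal R_k(D_k)-\mathbb E_k[\mathcal R_{k+1}(D_{k+1})],$$
and hence $\mathbb E\sum_k\mathcal G_k(\widetilde M_k)\le\mathcal R(D)$. Moreover $\mathbb E_k[D_{k+1}]\le D_k$, so $\mathbb E\sqrt{D_k}\le\sqrt D$. By Lemma 1,
$$\mathbb E_k[\Delta_k]\le\sqrt{\overline\Gamma\,\mathcal G_k(\widetilde M_k)}+2H\sqrt{D_k}.$$
Summing over $k$, taking expectations and applying Cauchy–Schwarz proves (1). ∎
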